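\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Spectral identification of networks of generic non-identical units:\\ a sharp degree threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mauroy and Hendrickx proved that the eigenvalues of a diffusively coupled network of identical, controllable and observable units determine its Laplacian eigenvalues, and observed that this can fail when the units differ. We show that exact identification is possible for generic non-identical units, provided that each unit has more states than neighbors.

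We consider $n$ known linear units $(A_k,B,C)$ with $m$ states, a scalar coupling, and $C^TB\neq0$. For every weighted directed network in which each unit is driven by fewer than $m$ others, and for almost every choice of the matrices $A_k$, the eigenvalues of the dynamics determine, within this class of networks, all principal minors of the Laplacian matrix. They therefore determine the Laplacian spectrum, and the whole weighted graph if it is undirected. The number of units is arbitrary, the heterogeneity can be arbitrarily small, and it suffices to measure one noise-free signal at a unit influenced by all the others. The threshold is sharp: for $m\geq2$ and $n\geq m+3$, identification of the Laplacian spectrum fails on open sets of units once $m$ neighbors are allowed.
\end{abstract}

\section{Introduction}

Inferring the structure of a network from its collective dynamics is difficult when only a few units can be measured. Spectral network identification, introduced by Mauroy and Hendrickx \cite{MH}, addresses this situation in two steps. The eigenvalues of the dynamics are extracted from a few time series, and are then converted into eigenvalues of the Laplacian matrix. The second step rests on \cite[Proposition 1]{MH}: for identical, controllable and observable units with a scalar coupling, the two spectra determine each other. The framework has since been extended to external inputs \cite{MH2}, other estimation schemes \cite{HBP}, and vector-valued couplings \cite{GM}.

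The exact results in these works concern identical units. In \cite[Section 3.3]{MH}, an example with scalar units shows that identification can fail when a single unit differs from the others, and heterogeneous populations are then treated through statistical estimates of two spectral moments. Non-identical units are listed as a topic for further research in \cite{GM}. In the related problem of topology identification from input-output data, van Waarde, Tesi and Camlibel \cite{WTC} allow known non-identical units. Their identifiability criteria for such networks require the outputs of all the units, although an example with two units \cite[Example 2]{WTC} shows that heterogeneity can relax this requirement.

In this paper, we establish exact spectral identification for known, generic non-identical units $(A_k,B,C)$ with $m$ states and $C^TB\neq 0$. If each unit is known to have fewer than $m$ neighbors, the eigenvalues of the dynamics determine all principal minors of the Laplacian matrix (Proposition \ref{prop:main}). This holds for every size and every choice of weights, outside a null set of units that depends on the network. The conclusion is stronger than for identical units, since an undirected graph is recovered entirely. For $m\geq2$ and at least $m+3$ units, the bound on the number of neighbors cannot be raised, even if only the Laplacian spectrum is sought (Proposition \ref{prop:sharp}). These are uniqueness results for exact data, and we do not study sensitivity to noise.

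The main difficulty is that two networks could differ anywhere and in any way, so that a local rank computation is not sufficient. We show that an ambiguity forces the transfer functions of some $s$ units to satisfy a polynomial relation. Such a relation needs more than $(m-1)s$ free parameters, and a sparse graph cannot supply that many. For the first bound, we use the idea of controlling a family of rational curves through adjoint divisors on the variety that it sweeps out, as in the work of Lehmann and Tanimoto \cite{LT}. The second bound relies on a theorem of Lin and Sturmfels \cite{LS} on cycles and principal minors.

Section \ref{sec:problem} describes the problem. Section \ref{sec:exact} contains the main result, followed by results on a single sensor, undirected graphs, and partly identical populations. Sharpness is the subject of Section \ref{sec:sharp}, and Section \ref{sec:conclu} lists open questions. The longer proofs are collected in the appendix.

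\section{Problem statement}
\label{sec:problem}

\subsection{Networks of non-identical units}

Let $W$ be a nonnegative matrix with zero diagonal, indexed by $V=\{1,\dots,n\}$. If $W_{kl}>0$, we call $(k,l)$ an edge from $k$ to $l$, and $l$ a neighbor of $k$. The Laplacian matrix is $L=\diag(d_1,\dots,d_n)-W$, with $d_k=\sum_lW_{kl}$, and $\Delta(L)$ denotes the largest number of neighbors of a vertex. Each unit is driven by its neighbors according to
\begin{equation*}
\dot x_k=A_kx_k+Bu_k,\qquad y_k=C^Tx_k,\qquad u_k=\sum_{l=1}^nW_{kl}(y_l-y_k),
\end{equation*}
with $A_k\in\mathbb{R}^{m\times m}$ and nonzero $B,C\in\mathbb{R}^m$. The network obeys $\dot X=K(L)X$, where
\begin{equation*}
K(L)=\diag(A_1,\dots,A_n)-L\otimes BC^T.
\end{equation*}
This is the matrix $K+\delta K$ of \cite[Section 3.3]{MH}. Unless stated otherwise, we assume that $\beta=C^TB\neq0$. We write $\chi_M$ for the characteristic polynomial of a matrix $M$, and $\sigma(M)$ for its set of eigenvalues, without multiplicities. The problem is to infer $\sigma(L)$ from $\sigma(K(L))$ when $A_1,\dots,A_n$, $B$ and $C$ are known.

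A property holds \emph{for generic units} if it holds for all $(A_1,\dots,A_n)$ outside the zero set of a nonzero polynomial. It then holds with probability one for $A_k=A+\delta A_k$, whenever the perturbations have a joint density, however concentrated.

To prove such a property, we may assume that the entries of the matrices $A_k$ are algebraically independent over a fixed countable field $\F_0\subset\mathbb{C}$. We then say that the units are \emph{independent over $\F_0$}. Indeed, this assumption excludes a null set. The exceptional sets of units that we consider are semialgebraic by the Tarski--Seidenberg theorem, and a semialgebraic null set lies in an algebraic hypersurface \cite[Chapter 2]{BCR}. The field $\F_0$ will always be algebraically closed and contain the entries of $B$ and $C$.

\subsection{What do principal minors reveal about the graph?}

Let $L[I]$ be the principal submatrix indexed by $I\subseteq V$, with $\det L[\emptyset]=1$. The principal minors of $L$ are the coefficients of
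\begin{equation}
\label{eq:P}
P_L(z)=\det(\diag(z_1,\dots,z_n)+L)=\sum_{I\subseteq V}\det L[I]\prod_{k\notin I}z_k.
\end{equation}
This polynomial determines $\chi_L$, every weighted degree $d_k$, and every product $W_{kl}W_{lk}$. Moreover, for two Laplacian matrices,
\begin{equation}
\label{eq:sym}
L=L^T\ \text{ and }\ P_{L'}=P_L\quad\Longrightarrow\quad L'=L.
\end{equation}
Indeed, $W'_{kl}W'_{lk}=W_{kl}^2$ gives $\sum_{k<l}\big(\sqrt{W'_{kl}}-\sqrt{W'_{lk}}\big)^2=\tr L'-\tr L=0$, so that $W'_{kl}=W'_{lk}=W_{kl}$.

\section{Exact spectral identification}
\label{sec:exact}

\subsection{Directed networks}

Define
\begin{equation*}
a_k(\mu)=\det(\mu I_m-A_k),\qquad b_k(\mu)=C^T\adj(\mu I_m-A_k)B,\qquad \varphi_k=a_k/b_k.
\end{equation*}
Thus $\varphi_k$ is the inverse of the transfer function of unit $k$, and $-\varphi_k$ plays the role of the function $g$ in \cite{MH}. We have $a_k=\mu^m+\cdots$ and $b_k=\beta\mu^{m-1}+\cdots$. The remaining $2m-1$ coefficients are called \emph{free}.

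\begin{lemma}
\label{lem:basic}
The following statements hold, also for $\beta=0$.
\begin{itemize}
\item[(a)] If all $b_k\neq0$, then $\chi_{K(L)}=b_1\cdots b_n\,P_L(\varphi_1,\dots,\varphi_n)$.
\item[(b)] Every real choice of the free coefficients with $b_k\neq0$ is realized by some $A_k$. If the units are independent over $\F_0$, all their free coefficients are algebraically independent over $\F_0$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $L\otimes BC^T=(I_n\otimes B)L(I_n\otimes C^T)$. The identity $\det(I+MN)=\det(I+NM)$ yields $\chi_{K(L)}=a_1\cdots a_n\det(I_n+\diag(b_k/a_k)L)$, which is (a).

The companion realization of $b_k/a_k$ has nonzero vectors $\tilde B,\tilde C$ with $\tilde C^T\tilde B=\beta$, and a change of basis maps any such pair to $(B,C)$. This proves the first part of (b). It follows that the free coefficients are algebraically independent polynomials in the entries of the $A_k$, with coefficients in $\F_0$. This proves the second part.
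\end{proof}

We count parameters by transcendence degrees. The coefficients of a rational function are those of its expression as a quotient of coprime polynomials with a monic denominator, and its degree is the larger of their degrees. For a subfield $\F\subseteq\mathbb{C}$, the notation $\td_\F(\cdot)$ stands for the transcendence degree over $\F$ of the field generated by the \emph{coefficients} of the listed polynomials or rational functions.

A family of $s$ rational functions of degree $e$ has $(2e+1)s$ parameters. The next lemma, proved in Appendix \ref{app:curves}, shows that algebraic relations involving all of them remove about half of these parameters, whatever the form of the relations.

\begin{lemma}
\label{lem:curves}
Let $f_1,\dots,f_s\in\mathbb{C}(\mu)$, with $s\geq1$, have degree at most $e$. If each $f_k$ is algebraic over the field $\F(\mu,f_l:l\neq k)$, then $\td_\F(f_1,\dots,f_s)\leq(e+1)s-1$.
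\end{lemma}

We deduce that an ambiguity between two networks requires many parameters in some part of the graph.

\begin{lemma}
\label{lem:local}
Let the units be independent over $\F_0$. Suppose that $\chi_{K(L)}=\chi_{K(L')}$ and $P_L\neq P_{L'}$. Then there are disjoint sets $S,T\subseteq V$, with $S\neq\emptyset$, such that $U=S\cup T$ and $G=P_{L[U]}-P_{L'[U]}$ satisfy
\begin{itemize}
\item[(a)] $\td_{\F_0}(G)\geq(m-1)|S|+1$;
\item[(b)] $\det L[I]=\det L'[I]$ for every $I\subseteq U$ that does not strictly contain $T$.
\end{itemize}
\end{lemma}
\begin{proof}
For $U\subseteq V$, let $G_U=P_{L[U]}-P_{L'[U]}$, a polynomial in the variables $z_k$, $k\in U$. It is affine in each variable, and $\partial G_U/\partial z_k=G_{U\setminus\{k\}}$. Write $G_U(\varphi)\in\mathbb{C}(\mu)$ for its value at $z_k=\varphi_k$. We have $G_V\neq0$ and, by Lemma \ref{lem:basic}(a), $G_V(\varphi)=0$. Choose $U$ minimal such that $G=G_U$ is nonzero and $G(\varphi)=0$. Let $S$ index the variables that appear in $G$, and set $T=U\setminus S$ and $s=|S|$. Since $G$ cannot be constant, $s\geq1$.

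Let $\F$ be generated over $\F_0$ by the coefficients of $G$. For $k\in S$, the polynomial $G_{U\setminus\{k\}}$ is nonzero, so that $G_{U\setminus\{k\}}(\varphi)\neq0$ by minimality. Solving $G(\varphi)=0$ for $\varphi_k$ shows that $\varphi_k\in\F(\varphi_l:l\in S\setminus\{k\})$. Lemma \ref{lem:curves} therefore applies to the functions
\begin{equation*}
f_k=\varphi_k-\frac{\mu}{\beta}=\frac{a_k-\mu b_k/\beta}{b_k},\qquad k\in S,
\end{equation*}
which have degree at most $m-1$. It gives $\td_\F(f_k:k\in S)\leq ms-1$. On the other hand, Lemma \ref{lem:basic}(b) implies that $a_k$ and $b_k$ are coprime. The coefficients of $f_k$ thus generate the same field over $\F_0$ as those of $a_k$ and $b_k$, and $\td_{\F_0}(f_k:k\in S)=(2m-1)s$. Hence $(2m-1)s\leq\td_{\F_0}(G)+ms-1$, which is (a).

By \eqref{eq:P}, $\det L[I]-\det L'[I]$ is the coefficient of $\prod_{k\in U\setminus I}z_k$ in $G$. It vanishes if $I\not\supseteq T$, because the monomial then contains a variable indexed by $T$. For $I=T$, this coefficient is the limit of $G(\varphi)/\prod_{k\in S}\varphi_k$ as $\mu\to\infty$, since every $\varphi_k$ tends to infinity. It is therefore zero as well.
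\end{proof}

The set $T$ may be much larger than $S$. The following lemma, proved in Appendix \ref{app:cycles}, shows that the size of $T$ does not matter.

\begin{lemma}
\label{lem:cycles}
Let $M$ be a matrix indexed by a disjoint union $S\cup T$, with $T\neq\emptyset$, that has at most $\Delta$ nonzero off-diagonal entries in each row. If $\det M[I]\in\F_0$ for every $I$ that does not strictly contain $T$, then $\td_{\F_0}(P_M)\leq\Delta|S|$.
\end{lemma}

We can now prove the main result.

\begin{proposition}
\label{prop:main}
Assume that $C^TB\neq0$, and let $L$ be the Laplacian matrix of any weighted directed graph. For generic units, every Laplacian matrix $L'$ with $\Delta(L')<m$ satisfies
\begin{equation*}
\sigma(K(L'))=\sigma(K(L))\quad\Longleftrightarrow\quad P_{L'}=P_L.
\end{equation*}
In particular, $\sigma(K(L'))=\sigma(K(L))$ implies that $L'$ and $L$ have the same eigenvalues with the same multiplicities, and that $L'=L$ if $L$ is symmetric.
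\end{proposition}
\begin{proof}
The implication from right to left follows from Lemma \ref{lem:basic}(a). For the converse, let $\F_0$ also contain the entries of $L$, and let the units be independent over $\F_0$. The discriminant of $\chi_{K(L)}$ is a nonzero polynomial over $\F_0$ in the entries of the $A_k$, as Gershgorin's theorem shows for diagonal $A_k$ with widely separated entries. Thus $K(L)$ has $mn$ distinct eigenvalues, and the equality of the two sets implies $\chi_{K(L')}=\chi_{K(L)}$.

Suppose that $P_{L'}\neq P_L$, and apply Lemma \ref{lem:local}. Since $L$ has its entries in $\F_0$, we obtain
\begin{equation}
\label{eq:lower}
\td_{\F_0}(P_{L'[U]})=\td_{\F_0}(G)>(m-1)|S|.
\end{equation}
If $T=\emptyset$, the entries of $L'[U]$ are integer combinations of the weights of the edges starting in $S$. There are at most $(m-1)|S|$ such edges, which contradicts \eqref{eq:lower}. If $T\neq\emptyset$, Lemma \ref{lem:local}(b) allows us to apply Lemma \ref{lem:cycles} with $M=L'[U]$ and $\Delta=m-1$, which also contradicts \eqref{eq:lower}. Hence $P_{L'}=P_L$, and the last claims follow from \eqref{eq:P} and \eqref{eq:sym}.
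\end{proof}

The only prior information on the graph is the bound on the number of neighbors, and this bound is automatic if $m\geq n$.

\begin{remark}
If $C^TB=0$, one applies Lemma \ref{lem:curves} to $f_k=\varphi_k$ with $e=m$. The bound in Lemma \ref{lem:local}(a) becomes $(m-2)|S|+1$, and the rest of the proof is unchanged. Proposition \ref{prop:main} then holds for $\Delta(L')<m-1$. \hfill$\diamond$
\end{remark}

\begin{remark}[Nonlinear units]
Consider smooth units $\dot x_k=F_k(x_k)+\Gamma(x_k)u_k$, $y_k=H(x_k)$, with a common equilibrium $x^*$. The Jacobian matrix of the network is $K(L)$, with $A_k=\partial F_k/\partial x(x^*)$, $B=\Gamma(x^*)$ and $C=\nabla H(x^*)$. Proposition \ref{prop:main} therefore applies to its eigenvalues. \hfill$\diamond$
\end{remark}

\subsection{Measurements at a single vertex}

For identical units, the observability of the network is a separate assumption \cite{MH}. For generic units it follows from connectivity, as one expects from the theory of structural controllability (see e.g.\ \cite{ZZ}). Since the weights are fixed here, we give a proof in Appendix \ref{app:obs}.

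\begin{proposition}
\label{prop:obs}
Assume that $C^TB\neq0$. Fix a nonzero $c\in\mathbb{R}^m$ and a Laplacian matrix $L$ whose graph has a path from the vertex $v$ to every other vertex. For generic units and almost every initial condition, the signal $c^Tx_v(t)$ contains $e^{\mu t}$ with a nonzero coefficient for each $\mu\in\sigma(K(L))$. Moreover, if a network with the same units and with $\Delta(L')<m$ produces this signal from some initial condition, then $P_{L'}=P_L$.
\end{proposition}

\subsection{Undirected networks}

If the graph is known to be undirected, about twice as many neighbors can be allowed. Alternatively, the exceptional set of units can be made independent of the network.

\begin{proposition}
\label{prop:undirected}
Assume that $C^TB\neq0$, and consider only symmetric Laplacian matrices.
\begin{itemize}
\item[(a)] Fix $L$. For generic units, $\sigma(K(L'))=\sigma(K(L))$ and $\Delta(L')\leq2m-3$ imply $L'=L$.
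\item[(b)] For generic units, the map $L\mapsto\chi_{K(L)}$ is injective on the set $\{L:\Delta(L)\leq m-2\}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let the units be independent over $\F_0$. In case (a), we include the entries of $L$ in $\F_0$, and the equality of spectra gives $\chi_{K(L')}=\chi_{K(L)}$ as before. In both cases, by \eqref{eq:sym}, it suffices to show that the sets of Lemma \ref{lem:local} cannot exist. Let $s=|S|$. We show that $\td_{\F_0}(G)\leq(m-1)s$.

Suppose that $T=\emptyset$. If $\Delta(L')\leq\Delta$, then $L'[S]$ is determined by the weights inside $S$ and by the diagonal entries of the vertices that have a neighbor outside $S$. Sharing each weight equally between its two ends, we count at most $\max\{\Delta/2,(\Delta-1)/2+1\}=(\Delta+1)/2$ parameters per vertex. The total is at most $(m-1)s$ for $L'[S]$ in case (a), and for $L[S]$ and $L'[S]$ together in case (b).

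Next, the entries of a symmetric Laplacian matrix are determined by its principal minors of orders one and two. If $|T|\geq2$, Lemma \ref{lem:local}(b) thus gives $L[U]=L'[U]$ and $G=0$. If $T=\{t\}$, it gives $L[S]=L'[S]$ and $L_{tt}=L'_{tt}$. Then $G=\ell'^TN\ell'-\ell^TN\ell$, with $N=\adj(\diag(z_k)_{k\in S}+L[S])$, $\ell=(W_{kt})_{k\in S}$ and $\ell'=(W'_{kt})_{k\in S}$. This expression involves only $\ell'$ and the rows of $L$ indexed by $S$. Hence $\td_{\F_0}(G)\leq s+(m-2)s$ in case (b). In case (a), where necessarily $m\geq2$, we have $\td_{\F_0}(G)\leq s\leq(m-1)s$.
\end{proof}

For instance, generic units with three states suffice for undirected networks of any size with at most three neighbors per vertex.

\subsection{Networks with few non-identical units}

The results above perturb all the units. When only a few are perturbed, a simpler argument applies to all graphs.

\begin{proposition}
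\label{prop:few}
Let $(A,B,C)$ be controllable and observable, with $C^TB=0$ allowed. Suppose that $A_k=A$ outside a set $D$ of $d$ vertices, and that $m\geq\min\{2^d,2d^2+2\}$. For generic $(A_k)_{k\in D}$, any two Laplacian matrices with $\chi_{K(L)}=\chi_{K(L')}$ satisfy $\chi_L=\chi_{L'}$.
\end{proposition}
\begin{proof}
Let $\F_0$ contain the entries of $A$, and let the units in $D$ be independent over $\F_0$. Let $\varphi_0=a/b$ be associated with $A$. The polynomials $a$ and $b$ are coprime by controllability and observability. Let $G(z_0,z_D)$ be obtained from $P_L-P_{L'}$ by setting $z_k=z_0$ for all $k\notin D$, so that $G(\varphi_0,\varphi_D)=0$. It suffices to show that $G=0$.

Otherwise, for all but finitely many $\alpha\in\mathbb{Q}$, the polynomial $Q=G(\alpha,\cdot)$ is nonzero, the matrices $\alpha I+L[V\setminus D]$ and $\alpha I+L'[V\setminus D]$ are invertible, and $\varphi_0(\mu)=\alpha$ has $m$ distinct solutions $\mu_i\in\F_0$. Fix such an $\alpha$. The $m$ points $\varphi_D(\mu_i)$ are finite by Lemma \ref{lem:basic}(b), and they are zeros of $Q$. This is impossible if $d=0$, so let $d\geq1$.

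Let $\F$ be generated over $\F_0$ by the ratios of the nonzero coefficients of $Q$, and let $\tau$ be its transcendence degree. Clearly $\tau\leq2^d-1$. Taking Schur complements gives $Q=\kappa P_M-\kappa'P_{M'}$, with scalars $\kappa,\kappa'$ and $d\times d$ matrices $M,M'$, so that also $\tau\leq2d^2+1$. The $md$ numbers $\varphi_k(\mu_i)$ thus have transcendence degree at most $\tau+m(d-1)<md$ over $\F_0$. Together with the $(m-1)d$ free coefficients of the $b_k$, they determine the $a_k$ by interpolation. This contradicts Lemma \ref{lem:basic}(b).
\end{proof}

The case $d=0$ is the identifiability result of \cite{MH}, with eigenvalues counted with multiplicity. The case $d=1$ shows that the counterexample of \cite{MH}, which has $d=m=1$, has no analogue for a generic deviating unit when $m\geq2$ and the common units are controllable and observable.

\section{As many neighbors as states: impossibility results}
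\label{sec:sharp}

With $m$ neighbors per vertex, there are as many weights as eigenvalues, so that counting them does not settle the problem. We show that identification fails in this case.

\begin{proposition}
\label{prop:sharp}
Assume that $C^TB\neq0$, $m\geq2$ and $n\geq m+3$. Given any nonempty open set of units $(A_1,\dots,A_n)$, there are a nonempty open subset $\mathcal U$ and a Laplacian matrix $L$ with $\Delta(L)=m$ such that, for all units in $\mathcal U$, some Laplacian matrix $L'$ with $\Delta(L')=m$ satisfies
\begin{equation*}
\chi_{K(L')}=\chi_{K(L)}\qquad\text{and}\qquad\sigma(L')\neq\sigma(L).
\end{equation*}
Both graphs can be taken strongly connected, with arbitrarily small weights.
\end{proposition}

Take the vertices modulo $n$. Let $E_0$ consist of the cycle edges $(k,k+1)$ and the chords $(k,k-j)$, where $1\leq j\leq m-1$ for $k\neq n$ and $1\leq j\leq m-2$ for $k=n$. Let $e_i=(n,n-m+2-i)$ for $i=1,2,3$. Each graph $E_0\cup\{e_i\}$ has exactly $m$ neighbors per vertex. Let $\Phi(W)\in\mathbb{R}^{mn}$ list the non-leading coefficients of $\chi_{K(L)}$, and let $\psi(W)=\frac12\tr L^2$. For $W$ supported on $E_0$, consider the Jacobian determinants
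\begin{equation*}
J_i=\det\Big(\frac{\partial\Phi}{\partial W_e}\Big)_{e\in E_0\cup\{e_i\}},\qquad
J_{ij}=\det\Big(\frac{\partial(\Phi,\psi)}{\partial W_e}\Big)_{e\in E_0\cup\{e_i,e_j\}}\quad(i<j),
\end{equation*}
where the edges of $E_0$ come first, in a fixed order. The next lemma is proved in Appendix \ref{app:jac}.

\begin{lemma}
\label{lem:jac}
The six determinants $J_i$ and $J_{ij}$ are nonzero polynomials in the weights on $E_0$ and the entries of the matrices $A_k$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Choose units in the given open set and small positive weights $W^0$ on $E_0$ such that the six determinants are nonzero and the Laplacian matrix has $n$ distinct eigenvalues. The last condition is also the nonvanishing of a nonzero polynomial, since it holds for the directed cycle with unit weights. Among $J_1,J_2,J_3$, two have the same sign, say $J_i$ and $J_j$.

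Let $W(t)$ be obtained from $W^0$ by giving the weight $t$ to $e_i$. Since $J_j\neq0$, the inverse function theorem provides a smooth path $W'(t)$, supported on $E_0\cup\{e_j\}$, with $W'(0)=W^0$ and $\Phi(W'(t))=\Phi(W(t))$. By Cramer's rule, the weight of $e_j$ is $tJ_i/J_j+O(t^2)$. All the weights of both graphs are therefore positive for small $t>0$. The vector $\dot W(0)-\dot W'(0)$ is nonzero and lies in the kernel of $d\Phi$. Since $J_{ij}\neq0$, it does not lie in the kernel of $d\psi$. Hence $\psi(W(t))\neq\psi(W'(t))$ for small $t>0$.

Fix a small $t>0$ and let $L$ be the Laplacian matrix of $W(t)$. The Jacobian of $\Phi$ with respect to $E_0\cup\{e_j\}$ is still invertible at $W'(t)$. For all nearby units, the implicit function theorem thus provides $L'$ with positive weights on $E_0\cup\{e_j\}$, $\chi_{K(L')}=\chi_{K(L)}$ and $\tr L'^2\neq\tr L^2$. Since $L$ has $n$ distinct eigenvalues, it follows that $\sigma(L')\neq\sigma(L)$.
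\end{proof}

If the units are asymptotically stable, the small weights allow both networks to be asymptotically stable too. The obstruction thus persists under the synchronization assumption of \cite{MH}.

\section{Conclusion}
\label{sec:conclu}

For known generic units with a scalar coupling and $C^TB\neq0$, the Laplacian spectrum is identifiable among directed networks with fewer neighbors than states per unit, and this condition is optimal for $m\geq2$ and $n\geq m+3$. Below the threshold, heterogeneity adds information: the eigenvalues of the dynamics determine all principal minors of the Laplacian matrix.

\paragraph{Perspectives} The proofs provide neither an efficient algorithm nor error bounds. The recovery of the full graph must become ill-conditioned as the heterogeneity vanishes, since identical units reveal only the Laplacian spectrum, and it would be useful to quantify this effect. We do not know the exact thresholds in Propositions \ref{prop:undirected} and \ref{prop:few}, or for $C^TB=0$. Vector-valued couplings and units known only approximately are also left open.

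\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:curves}}
\label{app:curves}

We use resolution of singularities and the Kawamata--Viehweg vanishing theorem \cite[Sections 4.1 and 4.3]{Laz}. The latter states that $H^i(Y,K_Y+N)=0$ for $i>0$ if $Y$ is a smooth projective variety in characteristic zero, with canonical divisor $K_Y$, and $N$ is a nef and big divisor. The following consequence is a variant of the classical nonvanishing of adjoint linear systems, and is proved by the usual induction.

\begin{lemma}
\label{lem:adjoint}
Let $Y$ be a smooth irreducible projective variety over an algebraically closed field of characteristic zero. Let $p_1,\dots,p_r:Y\to\PP^1$, $r\geq1$, be morphisms such that, for every $j$, the map $(p_i)_{i\neq j}$ is generically finite onto its image. With $H_i=p_i^*\mathcal O(1)$, we have $H^0(Y,K_Y+H_1+\dots+H_r)\neq0$.
\end{lemma}
\begin{proof}
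We use induction on $\dim Y$, the case of a point being trivial. If $\dim Y>0$, then $r\geq2$ and we may assume that $p_r$ is not constant. A general fiber $Z$ of $p_r$ is a nonempty smooth divisor of class $H_r$. For $j<r$, each component of $Z$ meets the dense open set on which $(p_i)_{i\neq j}$ is quasi-finite. Since $p_r$ is constant on $Z$, the maps $p_1,\dots,p_{r-1}$ satisfy the hypothesis on each component. Hence $H^0(Z,K_Z+N|_Z)\neq0$, where $N=H_1+\dots+H_{r-1}$.

The divisor $N$ is the pullback of an ample divisor by a generically finite morphism, so that it is nef and big, and $H^1(Y,K_Y+N)=0$. The adjunction sequence
\begin{equation*}
0\to\mathcal O_Y(K_Y+N)\to\mathcal O_Y(K_Y+N+Z)\to\mathcal O_Z(K_Z+N|_Z)\to0
\end{equation*}
shows that a nonzero section on $Z$ lifts to $Y$.
\end{proof}

We now prove Lemma \ref{lem:curves}. We may replace $\F$ by its algebraic closure in $\mathbb{C}$. Let $\Omega$ be generated over $\F$ by the coefficients of the $f_k$, and let $\tau$ be its transcendence degree. By hypothesis, the field $\mathbb K=\F(\mu,f_1,\dots,f_s)\subseteq\Omega(\mu)$ has transcendence degree $\rho\leq s$ over $\F$. Choose a smooth projective variety $Y$ over $\F$, with function field $\mathbb K$, on which $\mu,f_1,\dots,f_s$ are morphisms to $\PP^1$. Let $H_0,H_1,\dots,H_s$ be the corresponding pullbacks of $\mathcal O(1)$. Since $Y$ is projective, the inclusion $\mathbb K\subseteq\Omega(\mu)$ extends to a morphism $\pi:\PP^1_\Omega\to Y$, which maps the generic point to the generic point. Let $\mathcal E=\pi^*T_Y$, a vector bundle of rank $\rho$ on $\PP^1_\Omega$.

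\paragraph{Lower bound on $\deg\mathcal E$} Consider the derivations $\delta+q(\mu)\partial_\mu$ of $\Omega(\mu)$, where $q\in\Omega[\mu]$ has degree at most two and $\delta$ is an $\F$-derivation of $\Omega$, extended by $\delta\mu=0$. They form an $\Omega$-vector space of dimension $\tau+3$. They preserve $\Omega[\mu]$ and $\Omega[1/\mu]$, so that each of them defines a global section of $\mathcal E$. If this section is zero, the derivation vanishes on $\mathbb K$. Applying it to $\mu$ gives $q=0$. Writing $f_k=u/w$ with $u,w$ coprime and $w$ monic, we then get $w\,\delta u=u\,\delta w$. Since $\deg\delta w<\deg w$, this forces $\delta w=\delta u=0$, and so $\delta=0$. Hence $\dim H^0(\mathcal E)\geq\tau+3$.

These derivations span all the $\F$-derivations of $\Omega(\mu)$ over that field. In characteristic zero, every $\F$-derivation $\mathbb K\to\Omega(\mu)$ extends to $\Omega(\mu)$. The global sections therefore span the generic fiber of $\mathcal E$, so that all $\nu_i\geq0$ in the splitting $\mathcal E=\bigoplus_i\mathcal O(\nu_i)$. It follows that
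\begin{equation*}
\tau+3\leq\dim H^0(\mathcal E)=\rho+\deg\mathcal E.
\end{equation*}

\paragraph{Upper bound on $\deg\mathcal E$} Each member of the list $(\mu,\mu,f_1,\dots,f_s)$, in which $\mu$ appears twice, is algebraic over the field generated over $\F$ by the others. Lemma \ref{lem:adjoint} thus provides a nonzero section of $K_Y+2H_0+H_1+\dots+H_s$. Its pullback by $\pi$ is nonzero, so that $-\deg\mathcal E+2+es\geq0$.

The two bounds give $\tau\leq\rho+es-1\leq(e+1)s-1$. \qed

\subsection{Proof of Lemma \ref{lem:cycles}}
\label{app:cycles}

Consider the directed graph of the nonzero off-diagonal entries of $M$. Cycles are simple and directed, and the weight of a cycle is the product of its entries. Every principal minor is an integer polynomial in the diagonal entries and the cycle weights. The diagonal entries lie in $\F_0$, since a singleton cannot strictly contain $T$.

By \cite[Proposition 7]{LS}, the cycle weights of a matrix of indeterminates are integral over the $\mathbb C$-algebra generated by its principal minors. Applying a $\mathbb Q$-linear projection $\mathbb C\to\mathbb Q$ to the coefficients of a monic relation shows that the same is true over $\mathbb Q$. We apply this result to the submatrix of $M$ indexed by the vertices of a cycle. Since $\F_0$ is algebraically closed, we obtain:
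\begin{equation}
\label{eq:known}
\text{a cycle whose vertex set does not strictly contain $T$ has its weight in $\F_0$.}
\end{equation}

If no cycle contains $T$, we are done. Otherwise, $\Delta\geq1$. Let $\mathcal C$ be a shortest cycle containing $T$, and let $\omega$ be its weight. Let $U_0$ be the set of vertices from which $\mathcal C$ can be reached. Every cycle containing $T$ lies in $U_0$. Select one outgoing edge at each vertex of $U_0$: the edge of $\mathcal C$ if the vertex is on $\mathcal C$, and the first edge of a shortest path to $\mathcal C$ otherwise. Without one edge of $\mathcal C$, the selected edges form a spanning tree of $U_0$. After a diagonal similarity, which preserves the diagonal entries and cycle weights, we may therefore assume that one edge of $\mathcal C$ has weight $\omega$ and that all the other selected edges have weight $1$.

It remains to bound the transcendence degree over $\F_0$ of the edge weights inside $U_0$.
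\begin{itemize}
\item[(i)] By \eqref{eq:known}, $\omega\in\F_0$ if $\mathcal C$ does not meet $S$. Thus $\omega$ contributes at most $|S\cap\mathcal C|$.
\item[(ii)] At most $(\Delta-1)|S|$ unselected edges start in $S\cap U_0$.
\item[(iii)] Let $(t,v)$ be an unselected edge with $t\in T$ and $v\in U_0$. Following the selected edges from $v$ until $t$ is first reached closes a cycle, whose weight is $M_{tv}$ or $\omega M_{tv}$. If this cycle does not contain $T$, then $M_{tv}\in\F_0(\omega)$ by \eqref{eq:known}. If it contains $T$, then $t$ is the last vertex of $T$ to be discovered along the selected edges from $v$, so that $v$ determines $t$. Moreover $v\notin\mathcal C$, since otherwise this cycle would be shorter than $\mathcal C$. Hence $v\in S\setminus\mathcal C$, and these edges contribute at most $|S\setminus\mathcal C|$.
\end{itemize}
The three contributions add up to at most $\Delta|S|$. \qed

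\subsection{Proof of Proposition \ref{prop:obs}}
\label{app:obs}

The determinant of the observability matrix of $K(\varepsilon L)$, for the output $c^Tx_v$, is a homogeneous polynomial in $(A_1,\dots,A_n,\varepsilon)$. If it is nonzero, it remains a nonzero polynomial at $\varepsilon=1$. To prove generic observability, it thus suffices to consider small $\varepsilon\neq0$ and units that are independent over a field $\F_0$ containing the entries of $L$ and $c$. Then $K(0)$ has simple eigenvalues, and all the pairs $(A_j,C)$ and $(A_j,c)$ are observable.

Let $A_jw=pw$ with $w\neq0$. The corresponding eigenpair of $K(0)$ continues analytically to an eigenpair $(\mu(\varepsilon),\xi(\varepsilon))$ of $K(\varepsilon L)$, with $\xi_j(0)=w$. For $k\neq j$,
\begin{equation*}
\xi_k=\varepsilon\,(\mu(\varepsilon)I_m-A_k+\varepsilon d_kBC^T)^{-1}B\sum_lW_{kl}\,C^T\xi_l.
\end{equation*}
If $v=j$, then $c^T\xi_v(0)\neq0$. Otherwise, let $r$ be the distance from $v$ to $j$. Induction on the distance gives
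\begin{equation*}
c^T\xi_v=\varepsilon^r\,\big(c^T(pI_m-A_v)^{-1}B\big)(C^Tw)\sum_{\gamma}W_\gamma\prod_{i\text{ interior to }\gamma}\frac1{\varphi_i(p)}+O(\varepsilon^{r+1}),
\end{equation*}
where $\gamma$ runs over the shortest paths from $v$ to $j$ and $W_\gamma>0$ is the product of the weights along $\gamma$. The units other than $j$ are independent over the algebraic closure of $\F_0(p)$. Therefore $c^T(pI_m-A_v)^{-1}B\neq0$, and the numbers $\varphi_i(p)$, $i\neq j$, are algebraically independent over $\F_0$. Distinct shortest paths have distinct sets of interior vertices, so that the sum is nonzero. For small $\varepsilon\neq0$, every eigenvector thus satisfies $c^T\xi_v\neq0$, which is observability.

For generic units, $K(L)$ is hence observable with $mn$ distinct eigenvalues. Almost every initial condition has a nonzero component along each eigenvector, which proves the first claim. If $L'$ produces the same signal, these $mn$ eigenvalues belong to $\sigma(K(L'))$. The two spectra are then equal, and Proposition \ref{prop:main} applies. \qed

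\subsection{Proof of Lemma \ref{lem:jac}}
\label{app:jac}

An \emph{interval ending at $k$} is a set $[l,k]=\{l,l+1,\dots,k\}$ modulo $n$. It is \emph{proper} if it differs from $V$. For a family $(h_k)$, we write $h_I=\prod_{k\in I}h_k$.

\paragraph{An independence property} Let $\mathcal I$ consist of exactly $m$ proper intervals ending at each $k$, and assume that $\{k\}\in\mathcal I$ for all $k<n$. We claim that there are functions $h_k=b_k/\tilde a_k$, with $\tilde a_k=\mu^m+\cdots$ and $b_k=\beta\mu^{m-1}+\cdots$, such that the $mn$ products $h_I$, $I\in\mathcal I$, are linearly independent.

Choose generic monic polynomials $q_1,\dots,q_n$ of degree $m-1$. Their roots are all distinct, any $m$ of them form an affine basis of the monic polynomials of degree $m-1$, and the barycentric coordinates of any other $q_k$ in this basis have no vanishing nonempty partial sum. For large $R$, set $\theta_k=R^{n+1-k}$ for $1\leq k\leq n$, and $\gamma_k=1/(1-\mu/\theta_k)$. Constant factors do not affect independence, so that we may take
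\begin{equation*}
h_k=\gamma_k\frac{q_{k-1}}{q_k},\qquad\text{which gives}\qquad h_I=\gamma_I\frac{q_{l-1}}{q_k}\quad\text{for }I=[l,k].
\end{equation*}
Expand $h_I=r_I/q_k+\sum_{i\in I}\alpha_{I,i}\gamma_i$ in partial fractions, with $\deg r_I\leq m-2$. At the roots of $q_k$ we have $r_I=\gamma_Iq_{l-1}$. As $R\to\infty$, we obtain
\begin{equation*}
r_I\to q_{l-1}-q_k,\qquad
\alpha_{I,i}=\frac{q_{l-1}(\theta_i)}{q_k(\theta_i)}\prod_{j\in I\setminus\{i\}}\frac1{1-R^{j-i}}\to
\begin{cases}1&\text{if }i=\max I,\\0&\text{otherwise.}\end{cases}
\end{equation*}
Here the maximum is taken in $\{1,\dots,n\}$, and it equals $k$ or $n$. It suffices to show that the limiting coefficient vectors are independent.

Consider a vanishing combination of these vectors, with coefficients $c_I$. For each $k$ we have $\sum_{I=[l,k]}c_I(q_{l-1}-q_k)=0$. The $m$ coefficients in this sum are therefore a multiple of the barycentric coordinates of $q_k$ in the basis $(q_{l-1})$. For $k<n$, the coordinate along $\gamma_k$ shows that their partial sum over the intervals with $\max I=k$ vanishes. This sum includes $I=\{k\}$, so that all these $m$ coefficients are zero. Only the intervals ending at $n$ remain, and the coordinate along $\gamma_n$ shows in the same way that their coefficients are zero. This proves the claim.

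\paragraph{The Jacobians at a directed cycle} Give the weight $w_k$ to the edge $(k,k+1)$ and the weight zero to the chords. Set $\tilde a_k=a_k+w_kb_k$, $h_k=b_k/\tilde a_k$ and $\Pi=\prod_k\tilde a_k$. By Lemma \ref{lem:basic}(b), the weights $w_k$ and the free coefficients of $\tilde a_k$ and $b_k$ can be treated as independent variables. We have $\chi_{K(L)}=\Pi\,(1-w_Vh_V)$, and the matrix $N=(\diag(\varphi_k)+L)^{-1}$ has the entries
\begin{equation*}
N_{lk}=\frac{w_{I\setminus\{k\}}h_I}{1-w_Vh_V},\qquad I=[l,k].
\end{equation*}
Lemma \ref{lem:basic}(a) and Jacobi's formula yield, for $l\neq k$,
\begin{equation*}
\frac{\partial\chi_{K(L)}}{\partial W_{kl}}=\chi_{K(L)}(N_{kk}-N_{lk})=\Pi\,(h_k-w_{I\setminus\{k\}}h_I),\qquad
\frac{\partial\psi}{\partial W_{kl}}=w_k+W_{lk}.
\end{equation*}
Label the column of the cycle edge $(k,k+1)$ by $\{k\}$, and that of a chord $(k,l)$ by $I=[l,k]$. Replace each chord column by the column $\{k\}$ minus that chord column, and divide it by $w_{I\setminus\{k\}}$. These operations change the determinants only by a sign and a monomial in the weights. The column with label $I$ becomes
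\begin{equation*}
\big(\Pi\,(h_I-w_{V\setminus I}h_V),\ \psi_I\big),
\end{equation*}
where $\psi_{\{k\}}=w_k$, $\psi_I=-1$ if $|I|=2$, and $\psi_I=0$ if $|I|>2$.

In the resulting polynomial determinants, set $w_1=\dots=w_{n-1}=0$. Every label $I$ misses a vertex other than $n$, since either it is a proper interval ending at $n$ or it has at most $m\leq n-3$ elements. The columns thus reduce to $(\Pi h_I,\psi_I)$. The determinant obtained from $J_i$ is then nonzero by the independence property. In the determinant obtained from $J_{ij}$, the coefficient of $w_n$ is, up to sign, the determinant of the polynomials $\Pi h_I$ with $I\neq\{n\}$. This family again has $m$ proper intervals ending at each vertex and contains $\{k\}$ for $k<n$, so that this coefficient is nonzero as well. \qed

\end{document}
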